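# Boundary Blow-Up of the Constrained Linear Quadratic Regulator for Hyperbolic Plants

Claude

*Autonomous unpublished manuscript*

***Abstract*—The optimal value function $V$ of the continuous time linear quadratic regulator with bounded controls is examined near the boundary of its domain. The plant is unstable and has no eigenvalues on the imaginary axis. The control set is a polytope or is strongly convex. For large $\nu$, the function $e^{-V/\nu}$ is shown to be concave wherever the stable coordinates obey a given bound. The dual value function is expanded up to a logarithmic term, whose coefficient is given by finitely many stationary control problems. At almost every boundary point, this coefficient is the nontangential limit of $V/\log(1/d)$, where $d$ is the distance to the boundary. An example shows that exceptional points occur.**

***Index Terms*—Barrier function, convex conjugacy, input constraints, linear-quadratic regulator, null controllable region.**

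## I. Introduction

For an unstable plant with bounded controls, the value function $V$ of the constrained linear quadratic regulator ($\mathcal{CLQR}$) is finite only on the null controllable region $D$. Goebel and Subbotin [1] proved that $|\nabla V|$ diverges at the boundary of $D$, and computed $V$ numerically for a planar unstable plant. How fast $V$ grows there, and which features of the data set the rate, appears not to have been asked. We answer this for plants with no eigenvalues on the imaginary axis and for polytopic or strongly convex control sets.

The growth is logarithmic in the distance to $\partial D$. A trajectory that starts at distance $e^{-L}$ from $\partial D$ must use nearly extremal controls for a time of order $L$. This restriction is lifted in stages, at the times $L/\mu$, where $\mu$ runs over the real parts of the unstable eigenvalues. Each stage contributes the value of a quasiperiodic control problem posed on faces of the control set. For the unstable example of [1], we obtain
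$$V(x)=\Big(2+\frac{\sqrt3}{\pi}\coth\frac{\pi}{2\sqrt3}\Big)\log\frac1{\operatorname{dist}(x,\partial D)}+O(1).$$

The boundary of $D$ was described through extremal trajectories in [2]. Zubov's method [3] characterizes domains of null controllability through transforms such as $1-e^{-V}$. Neither work gives a rate for $V$. Exact blow-up rates are known in stochastic control with state constraints [4], where their cause is diffusion. Two-term expansions of unconstrained linear-quadratic values in the length of the horizon are given in [5]. Evaluating periodic regimes in the frequency domain is classical; see [6].

Our argument has three parts. First, the monotonicity of convex Hamiltonian systems, which goes back to [7], shows that $V$ satisfies the inequality defining the parameter of a barrier in interior point theory [8]. Second, we expand the dual value function of [1] along rays. This finds the least value of $V$ on a thin cap of $D$. Third, the cap covering technique of [9], [10] (see [11] for caps of fixed width) carries the estimate from caps to almost all boundary points.

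## II. Preliminaries and the Dual Problem

The problem $\mathcal{CLQR}$ is to minimize
$$\frac12\int_0^\infty x_t^TC^TQCx_t+u_t^TRu_t\,dt$$
subject to $\dot x_t=Ax_t+Bu_t$, $x_0=x\in\mathbb R^n$, and $u_t\in U\subset\mathbb R^k$. Subscripts denote time. The optimal value is $V(x)$, and $D=\operatorname{dom}V$. A process is *feasible* if it meets the constraints and has finite cost. Put
$$\sigma(q)=\max_{u\in U}q^Tu,\qquad \Delta(q,u)=\sigma(q)-q^Tu.$$
The letter $c$ denotes positive constants that may change from line to line.

**Assumption 2.1 (Standing Assumption):**

i) $Q$ and $R$ are symmetric positive definite, $(A,B)$ is controllable, and $(A,C)$ is observable.

ii) $U$ is compact and convex, with $0\in\operatorname{int}U$.

iii) $A$ has an eigenvalue with positive real part and none with zero real part.

iv) $U$ is a polytope or is strongly convex. The latter means that for some $\gamma>0$ and each $q\ne0$, the maximizer $\hat u(q)$ of $q^Tu$ over $U$ satisfies $\Delta(q,u)\ge\gamma|q||u-\hat u(q)|^2$ for all $u\in U$.

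Ellipsoids are strongly convex.

The dual value $W(\eta)$ is the infimum of $\int_0^\infty\rho(B^Tp_t)+\frac12w_t^TQ^{-1}w_t\,dt$ subject to $\dot p_t=-A^Tp_t-C^Tw_t$, $p_0=\eta$. Here $\rho(q)=\max_{u\in U}\{q^Tu-\frac12u^TRu\}$.

We use the following facts from [1, Secs. II and III]. The set $D$ is open and convex, and feasible trajectories tend to $0$. The function $V$ is convex, with a locally Lipschitz gradient on $D$. Moreover,
$$W(\eta)=\max_x\{-\eta^Tx-V(x)\},\qquad V(x)=\sup_\eta\{-\eta^Tx-W(\eta)\}.\tag{1}$$
An optimal process exists for each $x\in D$. Along it, $p_t=-\nabla V(x_t)$ tends to $0$ and
$$\dot p_t=-A^Tp_t+C^TQCx_t,\qquad u_t=\arg\max_{u\in U}\{u^TB^Tp_t-\tfrac12u^TRu\}.\tag{2}$$
The value of the unconstrained problem is $\frac12x^TPx$, with $P$ positive definite.

Choose coordinates $x=(x^+,x^-)$ in which $A=\operatorname{diag}(A_+,A_-)$, with $-A_+$ and $A_-$ Hurwitz. The second block may be absent. We identify $X_+=\{x: x^-=0\}$ with $\mathbb R^l$. The distinct real parts of the eigenvalues of $A_+$ are $\mu_1<\dots<\mu_N$, and $\mu_{N+1}=\infty$. The set
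$$K=\Big\{-\int_0^\infty e^{-A_+t}B_+u_t\,dt:\ u_t\in U\Big\}$$
is compact and convex, and $D=\operatorname{int}K\times\mathbb R^{n-l}$. Indeed, $D$ is open, and for a feasible process $x_0^+$ is given by the displayed expression. Conversely, compactly supported controls produce a dense convex subset of $K$, which therefore contains $\operatorname{int}K$. We write $d(x)=\operatorname{dist}(x,\partial D)$.

For $\eta\in X_+$, let
$$q^\eta_t=B^Te^{-A^Tt}\eta,\qquad h(\eta)=\int_0^\infty\sigma(q_t^\eta)\,dt=\max_{z\in K}(-\eta^Tz).$$
Every feasible process from $x$ satisfies
$$g_\eta(x):=h(\eta)+\eta^Tx=\int_0^\infty\Delta(q^\eta_t,u_t)\,dt.\tag{3}$$
A nonzero $\eta\in X_+$ is an *inner normal* at $\xi\in\partial D$ if $g_\eta(\xi)=0$.

Let $G(s)=C(sI-A)^{-1}B$ and
$$\Pi(\omega)=R+G(i\omega)^*QG(i\omega)=R+\int_{\mathbb R}\Gamma(s)e^{-i\omega s}ds.$$
The kernel $\Gamma$ decays exponentially. For $u\in L^2(\mathbb R)$, put
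$$(\Lambda u)_t=Ru_t+\int_{\mathbb R}\Gamma(s)u_{t-s}\,ds,\qquad \mathcal I(u)=\frac12\int_{\mathbb R}u_t^T(\Lambda u)_t\,dt.$$
Then $\sqrt{\mathcal I}$ is a Hilbert norm equivalent to the $L^2$ norm. In particular,
$$\mathcal I(u)\ge\int_{\mathbb R}u_t^T(\Lambda w)_t\,dt-\mathcal I(w)\quad\text{for all }u,w.\tag{4}$$
Controls are extended by zero to $t<0$. The next two lemmas do not use iv).

**Lemma 2.2 (Two-Sided Cost):** Every feasible process has cost at least $\mathcal I(u)-c$, with $c$ independent of the process. Every compactly supported control with values in $U$ is feasible from some $y\in X_+$, and $V(y)\le\mathcal I(u)$.

*Proof:* Let $\tilde x$ be the solution of the state equation in $L^2(\mathbb R)$. By Parseval's identity, $\mathcal I(u)$ is the cost of $(\tilde x,u)$ over the whole line. Since $\tilde x_0\in X_+$, the second claim follows.

Uniformly in $u$, the arc $\tilde x$ is bounded and decays exponentially for $t\le0$. So negative times contribute a bounded amount to $\mathcal I(u)$. A feasible trajectory with control $u$ equals $\tilde x_t+e^{At}\zeta$, where $\zeta=(0,x_0^-)$. By observability, the added term changes the cost by at least $|\zeta|^2/c-c|\zeta|$, which is bounded below. ■

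Let $\psi(r)=\min\{r,1/r\}$ for $r>0$, and $\psi(0)=0$.

**Lemma 2.3 (Exponential Sums):** For a fixed matrix $S$, the integral $\int_0^\infty\psi(|Sq_t^\eta|)\,dt$ is bounded uniformly in $\eta\in X_+$.

*Proof:* The functions $f=Sq^\eta$ form a finite-dimensional space that is invariant under shifts. Fix $0<\alpha<\mu_1$ and put $\|f\|=\sup_{t\ge0}e^{\alpha t}|f_t|$.

Each $f$ solves a fixed linear differential equation of order $l$. So $\max_{i<l}|f^{(i)}_t|$ is a norm equivalent to $\|f\|$, uniformly in $t\in[0,1]$, and $|f_t^{(l)}|\le c\|f\|$. Hence $[0,1]$ splits into a fixed number of intervals, on each of which some derivative of order $i<l$ of some component of $f$ has modulus at least $\|f\|/c$.

If $|\varphi^{(i)}|\ge1$ on an interval and $i\ge1$, the set $\{|\varphi|\le\delta\}$ has measure at most $c_i\delta^{1/i}$; see [12]. Thus, for $f\neq0$ and $\delta\le1$,
$$\operatorname{meas}\{t\in[0,1]:|f_t|\le\delta\|f\|\}\le c\,\delta^{1/l}.$$

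Let $M_j=\|f_{j+\cdot}\|$, so that $M_{j+1}\le e^{-\alpha}M_j$. If $M_j\le1$, then $\int_j^{j+1}\psi(|f_t|)dt\le M_j$. If $M_j>1$, the choice $\delta=M_j^{-1/2}$ bounds this integral by $cM_j^{-1/(2l)}$. Both families of bounds are dominated by geometric series independent of $f$. ■

## III. Main Results

For $r\ge0$, let $D_r=\{x\in D:|x^-|\le r\}$. If all eigenvalues of $A$ are unstable, then $D_r=D$.

Consider the optimal process from $x\in D_r$. The function $f_t=C^TQCx_t$ is bounded by a constant depending only on $r$. By (2),
$$p_t^+-e^{-A_+^Tt}p_0^+=\int_0^te^{-A_+^T(t-s)}f^+_s\,ds,\qquad p^-_t=-\int_t^\infty e^{A_-^T(s-t)}f_s^-\,ds.$$
Put $\eta=(p_0^+,0)$ and $z_t=B^Tp_t-Ru_t$. For some $M\ge1$ depending only on $r$, we get
$$|p_0^-|\le M,\qquad |z_t-q_t^\eta|\le M,\qquad \Delta(z_t,u_t)=0.\tag{5}$$
The last relation is the first order condition for the maximum in (2).

**Theorem 3.1 (Exponential Concavity):** Under Assumption 2.1, for each $r\ge0$ there is $\nu>0$ such that $e^{-V/\nu}$ is concave on $D_r$.

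*Proof:* Take $x,x'\in D_r$ with $|\nabla V(x')-\nabla V(x)|\le1$. Primes mark the objects associated with $x'$, and $\delta u=u'-u$, and so on. Write $q=q^\eta$. After enlarging $M$, both $z_t$ and $z_t'$ lie within $M$ of $q_t$. Integrating the derivative of $\delta x_t^T\delta p_t$ gives
$$\begin{aligned}S&:=(x'-x)^T(\nabla V(x')-\nabla V(x))\\&=\int_0^\infty\delta z_t^T\delta u_t+\delta u_t^TR\,\delta u_t+\delta x_t^TC^TQC\,\delta x_t\,dt.\end{aligned}$$
Here $\delta z_t^T\delta u_t=\Delta(z_t,u'_t)+\Delta(z'_t,u_t)\ge0$. As $(\delta x,\delta u)$ is a process for the unconstrained problem, $S\ge(x'-x)^TP(x'-x)$.

We claim that
$$|q_t^T\delta u_t|^2\le c\,\Psi_t\,\big(\delta z_t^T\delta u_t+\delta u_t^TR\,\delta u_t\big),\tag{6}$$
where $\int_0^\infty\Psi_t\,dt$ is bounded independently of $x$ and $x'$. Note first that if each of $a,b\in U$ maximizes $z_t^Tu$ or $z_t'^{\,T}u$ over $U$, then
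$$|q_t^T(a-b)|\le M|a-b|.\tag{7}$$

Suppose $U$ is a polytope. Then $u_t$ and $u_t'$ are convex combinations of such maximizing vertices. So $\delta u_t$ lies in the span of those differences $e$ of vertices for which $|q_t^Te|\le M|e|$. Expand $\delta u_t$ in a basis chosen among these differences. Only finitely many bases can occur, so the coefficients are at most $c|\delta u_t|$. This gives (6) with $\Psi_t=\sum_e\psi(|e^Tq_t|)$, summed over all differences of vertices.

Suppose $U$ is strongly convex, and take $\Psi_t=\psi(|q_t|)$. If $|q_t|\le2M$, then (6) follows from $|q_t|^2\le c\Psi_t$. Otherwise $|z_t|\ge|q_t|/2$, so $\delta z_t^T\delta u_t\ge\gamma|q_t||\delta u_t|^2/2$, and (6) follows from (7). In both cases Lemma 2.3 bounds the integral of $\Psi$.

By (3), $\eta^T(x'-x)=-\int_0^\infty q_t^T\delta u_t\,dt$. By (6) and the Cauchy–Schwarz inequality, its square is at most $cS$. Also $|p_0^-|^2|x'-x|^2\le cS$. Therefore
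$$\big(\nabla V(x)^T(x'-x)\big)^2\le\nu S,$$
with $\nu$ depending only on $r$.

The restriction $f$ of $V$ to a segment in $D_r$ has a Lipschitz derivative. Letting $x'\to x$ along the segment yields $(f')^2\le\nu f''$ almost everywhere. So the derivative of $e^{-f/\nu}$ is nonincreasing. ■

In particular, when all eigenvalues are unstable, the bounded Lyapunov function $1-e^{-V/\nu}$ is convex on all of $D$. In general, for $x,y\in D_r$, $z\in\operatorname{cl}D_r$, and $0<\tau\le1$, concavity and positivity of $e^{-V/\nu}$ give
$$V(\tau y+(1-\tau)z)\le V(y)+\nu\log\frac1\tau,\qquad \nabla V(x)^T(z-x)\le\nu.\tag{8}$$

**Corollary 3.2 (Order of Growth):** For each $r\ge0$ there is $c$ such that, on $D_r$,
$$\frac1c\log\frac1{d(x)}-c\le V(x)\le\nu\log\frac1{d(x)}+c,\qquad|\nabla V(x)|\le\frac{\nu}{d(x)}+c.$$

*Proof:* The upper bound on $V$ is the first inequality in (8), with $y=(0,x^-)$ and $\tau\ge d(x)/c$. The gradient bound follows from the second inequality and (5).

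For the lower bound, let $\eta$ be a unit vector in $X_+$ with $g_\eta(x)=d(x)$. By controllability, the $L^1$ and $L^2$ norms of $q^\eta$ on $[j,j+1]$ are both comparable to $|e^{-A^Tj}\eta|\ge e^{-\|A\|j}$. Also $\sigma(q)\ge|q|/c$. So there is $\beta>0$ such that $\int_j^{j+1}|u_t|^2dt\le\beta$ implies $\int_j^{j+1}\Delta(q^\eta_t,u_t)dt\ge\beta e^{-\|A\|j}$. By (3), the control energy exceeds $\beta$ on each interval with $\beta e^{-\|A\|j}>d(x)$. ■

We now construct the exact coefficient. Let $\Omega\in\mathbb R^l$ list the imaginary parts of the eigenvalues of $A_+$, and let $\theta_t=t\Omega$ modulo $2\pi$. The closure $\Theta$ of this orbit is a torus, possibly a point, with normalized Haar measure $d\theta$. By Weyl's equidistribution theorem, time averages of $f(\theta_t)$ converge to $\int f\,d\theta$ whenever $f$ is bounded, Borel, and continuous almost everywhere.

For $v\in L^2(\Theta;\mathbb R^k)$, put
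$$(\Lambda v)(\theta)=Rv(\theta)+\int_{\mathbb R}\Gamma(s)v(\theta-\theta_s)\,ds,\qquad J(v)=\frac12\int_\Theta v^T\Lambda v\,d\theta.$$
The operator $\Lambda$ multiplies a harmonic of frequency $\omega$ by $\Pi(\omega)$. Thus $\sqrt J$ is a Hilbert norm equivalent to the $L^2$ norm. One may read $J(v)$ as the mean running cost of the stationary regime with input $v$.

Fix a nonzero $\eta\in X_+$ and write $q=q^\eta$. A function $Sq_t$ that is not identically zero has the form
$$t^ie^{-\lambda t}\big(\varphi(\theta_t)+o(1)\big),\qquad t\to\infty,$$
where $0\le i<l$, $\lambda\in\{\mu_1,\dots,\mu_N\}$, and $\varphi$ is a nonzero trigonometric polynomial on $\Theta$. We call $\lambda$ its *rate* and $\varphi$ its *profile*. The zero function has rate $\infty$ and no profile. Define sets $U_j(\theta)$, $j=1,\dots,N$, as follows.

- If $U$ is a polytope, let $\lambda_{ab}$ and $\varphi_{ab}$ be the rate and profile of $(b-a)^Tq_t$, for vertices $a,b$. A vertex $a$ is *retained* if $\varphi_{ab}(\theta)<0$ for every $b$ with $\lambda_{ab}\le\mu_j$. The set $U_j(\theta)$ is the convex hull of the retained vertices.
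- If $U$ is strongly convex, let $\lambda$ and $\varphi$ be the rate and profile of $q_t$. Put $U_j(\theta)=U$ if $\mu_j<\lambda$, and $U_j(\theta)=\{\hat u(\varphi(\theta))\}$ otherwise.

These definitions are made on the set $\Theta^\circ$ where none of the profiles involved vanishes. It is open and, by analyticity, has full measure. On it, $U_j$ is locally constant or is a continuously moving point.

**Lemma 3.3 (Nearly Maximizing Controls):** The sets $U_j(\theta)$ are nonempty. Given $\delta>0$ and a compact $Z\subset\Theta^\circ$, there is $\beta>0$ such that the following hold for all $j$ and all large $t$ with $\theta_t\in Z$.

a) If $u\in U$ and $\operatorname{dist}(u,U_j(\theta_t))\ge\delta$, then $\Delta(q_t,u)\ge\beta e^{-\mu_jt}$.

b) Each $v\in U_j(\theta_t)$ is within $\delta$ of some $u\in U$ with $\Delta(q_t,u)\le t^ne^{-\mu_{j+1}t}$. For $j=N$ this bound is $0$.

*Proof:* For a vertex $a$ of a polytope, $\Delta(q_t,a)=\max_b(b-a)^Tq_t$. At the times considered, each term with finite rate has the sign of $\varphi_{ab}(\theta_t)$ and has modulus between $e^{-\lambda_{ab}t}/c$ and $t^ne^{-\lambda_{ab}t}$. So $\Delta\le t^ne^{-\mu_{j+1}t}$ at retained vertices, and $\Delta\ge e^{-\mu_jt}/c$ at the others.

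Since $\Delta$ is affine in $u$, b) holds with $u=v$. In a), any representation of $u$ puts weight at least $\delta/\operatorname{diam}U$ on vertices that are not retained, which gives the bound. A maximizing vertex has $\Delta=0$ and so is retained. Nonemptiness follows, because the orbit visits each open subset of $\Theta$ at arbitrarily large times.

Let $U$ be strongly convex. If $\mu_j<\lambda$, then a) is vacuous, and b) holds with $u=v$ since $\Delta\le c|q_t|$. Otherwise $|q_t|\ge e^{-\mu_jt}/c$ and $\hat u(q_t)-\hat u(\varphi(\theta_t))\to0$ at the times considered. Strong convexity gives a), and b) holds with $u=\hat u(q_t)$. ■

Define
$$m_j=\min\{J(v): v(\theta)\in U_j(\theta)\text{ a.e.}\},\qquad
\kappa(\eta)=\sum_{j=1}^N\Big(\frac1{\mu_j}-\frac1{\mu_{j+1}}\Big)m_j.\tag{9}$$
Each minimum is taken over a nonempty closed convex subset of $L^2$, so it is attained at a unique $v_j$. The number $\kappa(\eta)$ depends only on the direction of $\eta$.

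**Theorem 3.4 (Dual Expansion):** Under Assumption 2.1, for every nonzero $\eta\in X_+$,
$$W(s\eta)=s\,h(\eta)-\kappa(\eta)\log s+o(\log s),\qquad s\to\infty.$$
Furthermore, as $L\to\infty$,
$$\inf\{V(y): y\in X_+,\ g_\eta(y)\le e^{-L}\}\le\kappa(\eta)L+o(L).\tag{10}$$

*Proof:* Put $s=e^L$. By (1),
$$\Phi(L):=s\,h(\eta)-W(s\eta)=\min_x\{V(x)+e^Lg_\eta(x)\}.\tag{11}$$
Let $T_j=[L/\mu_{j+1},L/\mu_j)$, and denote its length by $\ell_jL$.

Approximate $v_j$ in $L^2$ by a continuous function, and project the values of that function onto $U_j(\theta)$. This gives selections $w_j$ of $U_j$ that are continuous on $\Theta^\circ$ and as close to $v_j$ as we wish. Set $w_j=0$ off $\Theta^\circ$. For $\theta\in\Theta^\circ$, analyticity gives $\theta-\theta_t\in\Theta^\circ$ for all but countably many $t$. By dominated convergence, $\Lambda w_j$ is also continuous on $\Theta^\circ$.

Let $w^L_t=w_j(\theta_t)$ on $T_j$, and $w^L_t=0$ outside these intervals. The function $\Lambda w^L$ equals $(\Lambda w_j)(\theta_t)$ on $T_j$ and $0$ elsewhere, up to an error that decays exponentially with the distance from the endpoints of the $T_j$. This error is $O(1)$ in $L^1(\mathbb R)$. By equidistribution,
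$$\mathcal I(w^L)=L\sum_j\ell_jJ(w_j)+o(L).\tag{12}$$

For $0<\delta<1$, choose a compact $Z\subset\Theta^\circ$ whose interior has measure greater than $1-\delta$. For large $L$, the times in $[0,L/\mu_1]$ with $\theta_t\notin Z$ have measure at most $\delta L/\mu_1$.

We prove the upper bound first. Define a measurable control $u$ as follows.

- If $t\in T_j$, $t\ge(1/\mu_{j+1}+\delta)L$, and $\theta_t\in Z$, let $u_t$ be the point given by Lemma 3.3 b) for $v=w_j(\theta_t)$.
- If $t\ge(1/\mu_1+\delta)L$, let $u_t=0$.
- At all other times $t\geq0$, let $u_t$ maximize $q_t^Tu$ over $U$.

For large $L$,
$$\int_0^\infty\Delta(q_t,u_t)\,dt\le\sum_{j=1}^N\int_{(1/\mu_j+\delta)L}^\infty t^ne^{-\mu_jt}dt\le e^{-L}.$$
Also $\|u-w^L\|_{L^2}^2\le c\delta L$, so $\mathcal I(u)\le\mathcal I(w^L)+c\sqrt\delta L$, with $c$ independent of $\delta$. Apply Lemma 2.2, (3), and (12), and then let $\delta\to0$ and $w_j\to v_j$. This proves (10), and hence $\Phi(L)\le\kappa(\eta)L+o(L)$.

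For the lower bound, let $u$ be the optimal control from the minimizer in (11). The upper bound and (3) give $\int_0^\infty\Delta(q_t,u_t)dt\le cLe^{-L}$.

Consider the large times $t\le(1/\mu_j-\delta)L$ at which $\theta_t\in Z$ and $\operatorname{dist}(u_t,U_j(\theta_t))\ge\delta$. At such times $\Delta\ge\beta e^{-L+\delta\mu_jL}$, by Lemma 3.3 a). Their measure therefore tends to $0$. Since $\delta$ is arbitrary,
$$\int_{T_j}\operatorname{dist}(u_t,U_j(\theta_t))\,dt=o(L).$$
Lemma 2.2, inequality (4) with $w=w^L$, and equidistribution now yield
$$\liminf_{L\to\infty}\frac{\Phi(L)}L\ge\sum_j\ell_j\Big(\int_\Theta\min_{v\in U_j(\theta)}v^T(\Lambda w_j)(\theta)\,d\theta-J(w_j)\Big).$$
The right side is continuous in $w_j\in L^2$. At $w_j=v_j$, the optimality condition for (9) says that the integral equals $2J(v_j)$. Letting $w_j\to v_j$ gives the lower bound $\kappa(\eta)$. ■

By (10) and Corollary 3.2, $\kappa(\eta)>0$.

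Estimate (10) provides one point of low cost in a cap of $K$. By (8), every point that is not too far off center in the cap has nearly as low a cost. The next lemma shows that almost every ray from the origin passes through such points.

Almost every $\xi\in\partial K$, with respect to surface measure, has a unique supporting hyperplane. For such $\xi$, let $\eta$ be the inner normal with $h(\eta)=1$, and put
$$K(\xi,\varepsilon)=\{y\in K: g_\eta(y)\le\varepsilon\}.$$

**Lemma 3.5 (Centrality in Caps):** For almost every $\xi\in\partial K$ and all sufficiently large integers $L$, there is $\alpha\in[1-e^{-L},1)$ such that
$$\alpha\xi\in\tau y+(1-\tau)K\quad\text{for all }y\in K(\xi,e^{-L}),\qquad \tau=\frac1{(l+1)L^2}.$$

*Proof:* Let $\varepsilon=e^{-L}$. We begin with a covering in the manner of [9], [10]. By John's theorem, there are points $o_\xi$ and ellipsoids $E_\xi$ centered at $0$ with
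$$o_\xi+E_\xi\subset K(\xi,\varepsilon)\subset o_\xi+lE_\xi.$$
For fixed $\varepsilon$, their volumes are bounded away from $0$. So there is a finite maximal family of disjoint sets $o_{\xi_i}+\frac12E_{\xi_i}$. These sets lie in $K\setminus(1-\varepsilon)\operatorname{int}K$, so their total volume is at most $c\varepsilon$.

Let $K_i=K(\xi_i,(2l+2)\varepsilon)$. This cap lies in the dilation of $K(\xi_i,\varepsilon)$ by the factor $2l+2$ about $\xi_i$. Hence $\sum_i\operatorname{vol}K_i\le c\varepsilon$.

Each $K(\xi,\varepsilon)$ lies in some $K_i$. Indeed, by maximality, $o_\xi+\frac12E_\xi$ meets some $o_{\xi_i}+\frac12E_{\xi_i}$ at a point $z$. For $y\in K(\xi,\varepsilon)$, the point $z-(y-z)/(2l+1)$ belongs to $o_\xi+E_\xi\subset K$. If $\eta_i$ is the normal at $\xi_i$, the affine function $g_{\eta_i}$ is nonnegative at that point. Therefore $g_{\eta_i}(y)\le(2l+2)g_{\eta_i}(z)\le(2l+2)\varepsilon$.

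Let $b_i$ be the centroid of $K_i$, and let $K_i'=(1-L^{-2})K_i+L^{-2}b_i$. Minkowski's inclusion $-(K_i-b_i)\subset l(K_i-b_i)$ gives $b_i\in\frac1{l+1}y+\frac l{l+1}K_i$ for every $y\in K_i$. Consequently $K_i'\subset\tau y+(1-\tau)K$ for every $y\in K_i$.

The set $Y=\bigcup_i(K_i\setminus K_i')$ has volume at most $c\varepsilon L^{-2}$. The Jacobian of $(\alpha,\xi)\mapsto\alpha\xi$ is bounded below for $\alpha\ge1/2$. So the points $\xi$ with $\alpha\xi\in Y$ for almost all $\alpha\in[1-\varepsilon,1)$ have surface measure at most $cL^{-2}$.

By the Borel–Cantelli lemma, for almost every $\xi$ and all large $L$, some such $\alpha\xi$ lies outside $Y$. Choose $i$ with $K(\xi,\varepsilon)\subset K_i$. Since $\alpha\xi\in K(\xi,\varepsilon)$, we get $\alpha\xi\in K_i'$. ■

We say that $x\in D$ tends to $\xi\in\partial D$ *nontangentially* if $x\to\xi$ and $|x-\xi|/d(x)$ stays bounded.

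**Theorem 3.6 (Blow-Up Law):** Let Assumption 2.1 hold.

a) For every $\xi\in\partial D$ and every inner normal $\eta$ at $\xi$, the lower limit of $V(x)/\log(1/d(x))$ as $x\to\xi$ nontangentially is at least $\kappa(\eta)$.

b) For almost every $\xi^+\in\partial K$ and every $\xi^-$, the inner normal $\eta$ at $\xi=(\xi^+,\xi^-)$ is unique up to a positive factor, and
$$\frac{V(x)}{\log(1/d(x))}\to\kappa(\eta)\quad\text{as }x\to\xi\text{ nontangentially}.$$

*Proof:* For a), take $L=\log(1/d(x))$ in (11). Then $V(x)\ge\Phi(L)-\eta^T(x-\xi)/d(x)$, and the last term is bounded.

For b), let $\xi^+$ be as in Lemma 3.5, with $h(\eta)=1$. By (10), there are points $y_L\in K(\xi^+,e^{-L})$ with $V(y_L)\le\kappa(\eta)L+o(L)$. The function $V$ is nondecreasing along rays from $0$. For large integers $L$, Lemma 3.5 and (8) thus give
$$V\big((1-e^{-L})\xi^+,0\big)\le V(y_L)+\nu\log\big((l+1)L^2\big)\le\kappa(\eta)L+o(L).$$

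Now let $x\to\xi$ nontangentially. Put $L=\lceil\log(1/d(x))\rceil$ and $y=((1-e^{-L})\xi^+,0)$. Then $|x^+-y^+|\le c\,d(x)$. For a fixed small $\tau>0$ and a fixed $r$, the points $x$, $y$, and $z=x+\tau(x-y)/(1-\tau)$ lie in $D_r$. Since $x=\tau y+(1-\tau)z$, (8) gives $V(x)\le V(y)+O(1)$. Together with a), this proves b). ■

## IV. Computation

Finding $\kappa(\eta)$ requires neither a Riccati equation nor a Hamilton–Jacobi equation:

1) Expand $q_t^\eta$ in the unstable modes, and read off the rates and profiles.
2) Form the sets $U_j(\theta)$.
3) Solve the convex problems in (9).

If the unstable eigenvalues are real, $\Theta$ is a point. Each problem in step 3) is then to minimize $\frac12v^T\Pi(0)v$ over a convex subset of $\mathbb R^k$.

For a single input with $U=[-1,1]$, no minimization is needed. If $q^\eta$ has rate $\lambda$ and profile $\varphi$, then $\kappa(\eta)=J(\operatorname{sign}\varphi)/\lambda$.

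**Corollary 4.1 (Standard Saturation):** Let $U=[-1,1]$. Suppose the only eigenvalues of $A$ with real part $\mu_1$ are $\mu_1\pm i\omega$, with $\omega\ge0$. Then the limit in Theorem 3.6 b) takes the same value at almost all boundary points, namely
$$\kappa=\frac{\Pi(0)}{2\mu_1}\ \text{ if }\omega=0,\qquad
\kappa=\frac4{\pi^2\mu_1}\sum_{j=1,3,5,\dots}\frac{\Pi(j\omega)}{j^2}\ \text{ if }\omega>0.\tag{13}$$

*Proof:* If $\lambda=\mu_1$, then $\operatorname{sign}\varphi$ is a constant or a square wave of frequency $\omega$. Its Fourier series gives (13).

If $\lambda>\mu_1$, controllability implies that $\eta$ is orthogonal to the real invariant subspace of $A$ belonging to $\mu_1\pm i\omega$. Fix $z\ne0$ in that subspace. The set $K$ is strictly convex, since for $\eta\ne0$ the zeros of $q^\eta$ are isolated and only one control attains $h(\eta)$.

If $\xi\in\partial K$ has a normal orthogonal to $z$, each positive multiple of $\xi$ minimizes the gauge of $K$ on the line through it parallel to $z$. Each such line has only one minimizer. By Fubini's theorem, the cone over these points $\xi$ is a null set. So they have surface measure zero. ■

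For a planar focus, the expansion is uniform and has a bounded remainder.

**Proposition 4.2 (Planar Focus):** Let $n=2$ and $U=[-1,1]$, and let $A$ have eigenvalues $\mu\pm i\omega$ with $\mu,\omega>0$. Then $V(x)-\kappa\log(1/d(x))$ is bounded on $D$, where $\kappa$ is given by (13).

*Proof:* All estimates below are uniform in $|\eta|=1$ and $L\ge0$. We have $q_t=\beta e^{-\mu t}\cos(\omega t+\phi)$, with $1/c\le\beta\le c$.

Let $w_t=\operatorname{sign}q_t$ on $[0,L/\mu]$, and $w_t=0$ elsewhere. By periodicity, $\mathcal I(w)=\kappa L+O(1)$. Also $e^L\int_0^\infty\Delta(q_t,w_t)dt=O(1)$. For any feasible control $u$, (4) gives
$$\mathcal I(u)+e^L\int_0^\infty\Delta(q_t,u_t)\,dt\ge\mathcal I(w)-c+\int_0^{L/\mu}(e^L|q_t|-c)\,|u_t-w_t|\,dt.$$
On the $j$th unit interval counted backward from $L/\mu$, the last integrand is negative only on a set of measure $O(e^{-\mu j})$. So the last integral is bounded below. By Lemma 2.2, $\Phi(L)=\kappa L+O(1)$.

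Finally, $\min_{|\eta|=1}g_\eta(x)=d(x)$. The second formula in (1) therefore gives
$$V(x)=\sup_{s>0}\{\kappa\max(\log s,0)-s\,d(x)\}+O(1)=\kappa\log\frac1{d(x)}+O(1).\quad ■$$

## V. Examples

In all examples, $C$, $Q$, and $R$ are identity matrices.

**Example 5.1 (Unstable Focus):** The plant of [1, Ex. 5.2] has
$$A=\begin{bmatrix}1&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad U=[-1,1].$$
Its eigenvalues are $\zeta=e^{i\pi/3}$ and $\bar\zeta$, and
$$\Pi(\omega)=1+\frac{1+\omega^2}{1-\omega^2+\omega^4}=1+2\operatorname{Re}\frac{\zeta}{\omega^2+\zeta^2}.$$
Using $\sum_{j=1,3,\dots}(j^2+a^2)^{-1}=\pi\tanh(\pi a/2)/(4a)$ in (13), we find
$$\kappa=2+\frac{\sqrt3}\pi\coth\frac\pi{2\sqrt3}\approx2.766.$$
Proposition 4.2 gives the formula stated in Section I.

**Example 5.2 (Two Stages):** Let $A=\operatorname{diag}(1,2)$, let $B$ have rows $(1,0)$ and $(1,1)$, and let $U=[-1,1]^2$. Then
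$$J(v)=v_1^2+\tfrac12v_2^2+\tfrac18(v_1+v_2)^2.$$
The vectors with $0<\eta_1<-\eta_2$ are the normals along a curved arc of $\partial D$. For them, $U_2=\{(1,-1)\}$ and $U_1=\{1\}\times[-1,1]$. In the first stage both inputs saturate, with mean cost $m_2=3/2$. In the second stage the second input relaxes to $-1/5$, and $m_1=11/10$. So $\kappa=13/10$ on this arc.

On the flat sides, with normals $(\pm1,0)$, we get $\kappa=11/10$. Thus, with two inputs, the limit need not be constant almost everywhere.

**Example 5.3 (An Exceptional Point):** The conclusion of Theorem 3.6 b) can fail at a point with a unique normal. Let $A=\operatorname{diag}(1,7,8)$, let $B$ have rows $(1,0)$, $(1,1)$, $(1,1)$, and let $U=[-1,1]^2$.

Take $\eta=(0,1,-2)$. Both components of $q_t^\eta$ equal $e^{-7t}-2e^{-8t}$, which changes sign at $t=\log2$. Let $\xi\in\partial K$ be generated by the maximizing control. For any normal $\eta'$ at $\xi$, both components of $q^{\eta'}$ must vanish at $\log 2$. So $\eta'$ is a multiple of $\eta$. Here $U_1=U$ and $U_2=U_3=\{(1,1)\}$, so
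$$\kappa(\eta)=\frac1{14}\Big(3+\frac4{49}+\frac1{16}\Big)<\frac14.$$

Now let $x=(1-e^{-L})\xi$, $a=e^{-L/2}$, and $\eta'=(a,1,-2)$. Replacing $\eta$ by $\eta'$ changes the sign of the first component of $q$ only on an interval of length $O(a)$, where that component is $O(a)$. Hence $g_{\eta'}(\xi)=O(a^2)$ and $g_{\eta'}(x)=O(e^{-L})$.

On $[\log2,L/2]$, the first component of $q_t^{\eta'}$ is at least $ae^{-t}\ge e^{-L}$. By (3), the first input $u^1$ of any feasible process from $x$ satisfies $\int_{\log2}^{L/2}(1-u^1_t)dt=O(1)$. Therefore $V(x)\ge L/4-O(1)$, while $\log(1/d(x))=L+O(1)$.

**Example 5.4 (A Truncated Cone):** Theorem 3.1 fails without Assumption 2.1 iv). Let $A=\operatorname{diag}(2,1,1)$, $B=I$, and
$$U=\{(1-a,\,-b,\,\tfrac12-m):\ b^2\le4am,\ 0\le a\le2,\ 0\le m\le1\}.$$
Here $J(v)=\frac58v_1^2+v_2^2+v_3^2$. Take $\eta=\frac14(e^{2T},e^T,0)$. For $t\le T$ and $r=e^{T-t}$,
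$$4\Delta(q_t^\eta,u)=1+ar^2+br\ge1-m+(r\sqrt a-\sqrt m)^2.$$
Both sides equal $1-m$ when $a=m/r^2$ and $b=-2m/r$. Use these values with $m=1/2$ on $[0,T]$, and use $u=0$ afterward. By Lemma 2.2, the minimizer $x$ of $V+g_\eta$ satisfies $V(x)\le(\frac58+\frac18)T+O(1)$.

Suppose $e^{-V/\nu}$ were concave. Since $\nabla V(x)=-\eta$, (8) would give $g_\eta(x)\le\nu$. By (3) and the displayed inequality, the optimal control from $x$ would satisfy
$$\int_0^T|u_t-(1,0,-\tfrac12)|^2dt=O(1).$$
Lemma 2.2 and (4) would then give $V(x)\ge(\frac58+\frac14)T-O(\sqrt T)$. This is a contradiction for large $T$.

**Example 5.5 (An Eigenvalue at Zero):** The logarithmic order fails without Assumption 2.1 iii). Let $A=\operatorname{diag}(1,0)$, $B=(1,1)^T$, and $U=[-1,1]$, so that $D=(-1,1)\times\mathbb R$; see [2].

A feasible control from $x=(e^{-L}-1,0)$ satisfies $\int_0^\infty e^{-t}(1-u_t)dt=e^{-L}$. Hence $\int_0^L(1-u_t)dt\le1$, and the second state is at least $t-1$ on $[0,L]$. For $L\ge1$, this gives $V(x)\ge(L-1)^3/6$, although $d(x)=e^{-L}$.
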